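# A REFLECTION PROOF OF COLLINS'S MAXIMAL BIAS THEOREM FOR M-ESTIMATORS OF LOCATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** A symmetric, strictly unimodal error distribution is subjected to arbitrary ε-contamination, and location is estimated by an M-estimator with a bounded, continuous, odd and nondecreasing score function. With the α-interquantile range as preliminary scale and $0<\varepsilon<\alpha<1/3$, Collins (2000) proved that the asymptotic bias is largest when all the contamination lies at $\infty$. A short self-contained proof is obtained here by using one reflection inequality twice. It involves no differentiation and no constrained optimization, and it covers the larger range $0<\varepsilon<\min(\alpha,1-2\alpha)$. The same argument handles the median absolute deviation for $0<\varepsilon<1/2$. It also yields Collins's maximal variance theorem, in which the scale is known and the derivative of the score is nonincreasing on $[0,\infty)$.

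*Key words and phrases:* M-estimators, maximal asymptotic bias, interquantile range, median absolute deviation, asymmetric contamination.

## 1. Introduction and summary

This paper gives a short proof of the main theorem of Collins (2000, Theorem 2). That theorem concerns a monotone M-estimator of location whose scale is estimated by an interquantile range. It states, under assumptions recalled in Sections 2 and 3, that the most damaging ε-contamination is a point mass at $\infty$.

The contaminating distribution acts on the estimator in two ways: directly through the estimating equation, and indirectly through the scale. Collins keeps track of the link between the two. He first finds the worst contamination with two prescribed quantiles. He then varies the lower quantile with the scale held fixed, and finally differentiates the resulting bias implicitly with respect to the scale. The maximal value of the scale is taken from Collins (1991).

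The link can be ignored, because mass at $\infty$ is worst for both effects at once. Two facts suffice:

(1) No contamination gives a larger interquantile range than contamination at $\infty$.

(2) At a positive trial value of the location, enlarging the scale cannot decrease the uncontaminated part of the estimating equation.

Both follow from one observation: if $c\ge0$, the model density at a point to the right of $c$ is no larger than at its mirror image in $c$.

Section 2 defines the estimators. Section 3 states the main result (Theorem 1) and its analogue for symmetrized ranges, including the median absolute deviation (Theorem 2). Section 4 treats the variance when the scale is known (Theorem 3), and Section 5 concludes. The proofs, collected in the Appendix, use no result from the papers cited.

*Remark 1.* Neither (1) nor the idea behind (2) is new. Fact (1) is in Collins (1991). Bounding the location bias through the largest value of the preliminary scale is an idea used by Martin and Zamar (1993) at the normal model; see also Rousseeuw and Croux (1994). (These two attributions are from memory.) Ke and Avella Medina (2026) use extreme values of the scale in finite-sample bounds for two-stage estimators. Inequality (A.2) below is the one-dimensional case of the inequality of Anderson (1955).

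*Remark 2.* Combining the Martin–Zamar idea with Collins (1991) would already shorten the published proof, but would leave (1) as a separate extremal problem. As described in Collins (2000), that problem is solved by reducing it to a one-parameter family of contaminations and proving monotonicity along the family. Here it is settled by comparing two intervals of equal length, using the same inequality that gives (2). The contribution of this paper is the resulting complete proof from that single inequality.

## 2. The model and the estimators

By equivariance, the true location and scale may be taken to be $\theta=0$ and $\sigma=1$. For $0<\varepsilon<1/2$, put

$$\mathcal P_{F_0,\varepsilon}=\{(1-\varepsilon)F_0+\varepsilon G:\ G\text{ a distribution on }[-\infty,\infty]\},\qquad F_\infty=(1-\varepsilon)F_0+\varepsilon\delta_\infty .$$

Mass at $\pm\infty$ is allowed so that $F_\infty$ belongs to the neighborhood. We write $F[u,v]$ for the mass of $[u,v]$, and $F(x)=F[-\infty,x]$. The following two hypotheses, which are those of Collins's theorem, are in force throughout.

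ASSUMPTION 1. $F_0$ has an even density $f_0$ which is strictly decreasing on $(0,\infty)$.

ASSUMPTION 2. The score $\psi$ is odd, continuous and nondecreasing, and its limit $\psi(\infty)$ is finite and positive.

Every $F\in\mathcal P_{F_0,\varepsilon}$ is strictly increasing on the real line. So for $\varepsilon<p<1-\varepsilon$, the quantile $F^{-1}(p)$ is the unique real $x$ with $F(x-)\le p\le F(x)$. Let $F^-$ be the image of $F$ under $x\mapsto-x$. It also lies in $\mathcal P_{F_0,\varepsilon}$, and its $(1-p)$-quantile is $-F^{-1}(p)$. Since $F\ge F_\infty$ and $F^-\ge F_\infty$ pointwise,

$$-F_\infty^{-1}(1-p)\le F^{-1}(p)\le F_\infty^{-1}(p).\tag{2.1}$$

Fix $k>0$. The α-interquantile range and its symmetrized version are

$$S_\alpha(F)=\frac{F^{-1}(1-\alpha)-F^{-1}(\alpha)}{k},$$

$$\tilde S_\alpha(F)=\frac2k\,\inf\{r\ge0:\ F[m-r,m+r]\ge1-2\alpha\},\qquad m=F^{-1}(1/2).$$

Up to normalization, $S_{1/4}$ is the interquartile range (IQR) and $\tilde S_{1/4}$ is the median absolute deviation (MAD). The first functional is finite if $\varepsilon<\alpha$, and the second if $\varepsilon<2\alpha$. Both are positive if $\varepsilon<1-2\alpha$, because no atom of $F$ exceeds $\varepsilon$. Both take the same value at $F^-$ as at $F$.

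Given a scale functional with $0<S(F)<\infty$, the M-estimator $T(F)$ is the zero of

$$\lambda_F(t)=\int\psi\left(\frac{x-t}{S(F)}\right)dF(x).\tag{2.2}$$

This zero exists because $\lambda_F$ is continuous and, as $\varepsilon<1/2$, has a positive limit at $-\infty$ and a negative limit at $\infty$. It is unique because $\lambda_F$ is strictly decreasing: increasing $t$ raises the integrand nowhere and lowers it on some interval, which has positive $F$-mass. For the two scales above, and for a constant scale, $T(F^-)=-T(F)$.

## 3. Maximal asymptotic bias when σ is unknown

THEOREM 1. *Under Assumptions 1 and 2, let $S=S_\alpha$ and $0<\varepsilon<\min(\alpha,1-2\alpha)$. Then*

$$\max\{|T(F)|:F\in\mathcal P_{F_0,\varepsilon}\}=T(F_\infty).\tag{3.1}$$

*Moreover, $T(F_n)\to T(F_\infty)$ for a sequence of absolutely continuous distributions $F_n\in\mathcal P_{F_0,\varepsilon}$ on the real line.*

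This contains Theorem 2 of Collins (2000), since $\varepsilon<\alpha<1/3$ implies $\varepsilon<1-2\alpha$. Collins restricts $F$ to have a density near two specified quantiles. That restriction is not needed for the upper bound, and by the last assertion it does not lower the supremum.

The range in Theorem 1 is the whole range on which $S_\alpha$ stays finite and positive. If $\varepsilon\ge\alpha$, the upper quantile of $F_\infty$ is infinite. If $\varepsilon\ge1-2\alpha>0$, the choice $G=\delta_0$ puts both quantiles at 0.

THEOREM 2. *Under Assumptions 1 and 2, both conclusions of Theorem 1 hold for $S=\tilde S_\alpha$ when $0<\varepsilon<\min(2\alpha,1-2\alpha)$. In particular, they hold for the MAD when $0<\varepsilon<1/2$.*

Collins (2000, Section 5 and Table 1) lists the MAD case at the normal model as unresolved. Theorem 2 answers that question, although in view of Remark 1 no priority is claimed for the answer.

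## 4. Maximal asymptotic variance when σ is known

Now take $S\equiv1$, and set $\psi'(\pm\infty)=0$. Whenever $\psi'(x-T(F))$ exists for $F$-almost every $x$, the asymptotic variance functional is

$$V(T,F)=\frac{\int\psi^2(x-T(F))\,dF(x)}{\left[\int\psi'(x-T(F))\,dF(x)\right]^2}\in[0,\infty].\tag{4.1}$$

THEOREM 3. *Under Assumptions 1 and 2, let $S\equiv1$ and $0<\varepsilon<1/2$. Suppose that $\psi'$, where it exists, is nonincreasing on $[0,\infty)$. Then $V(T,F)\le V(T,F_\infty)$ for every $F\in\mathcal P_{F_0,\varepsilon}$ at which (4.1) is defined.*

This is Theorem 1 of Collins (2000). The condition on $\psi'$ is misprinted there as "nondecreasing"; the proof there uses the condition as stated here.

## 5. Conclusions

1. The maximal bias theorem needs only two applications of the reflection inequality (A.1): one to a difference of two interval indicators, and one to a difference of two rescaled scores.

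2. Under Assumptions 1 and 2, the bias at $F_\infty$ is the maximal bias for the IQR when $\varepsilon<1/4$, and for the MAD when $\varepsilon<1/2$. Thus the MAD column of Collins's Table 1 reports normalized maximal biases, and not merely lower bounds for them.

## Appendix

**The reflection inequality.** Let $c\ge0$, and let $g$ be bounded and measurable with $g(c+y)=-g(c-y)\ge0$ for all $y>0$. Since $|c-y|\le c+y$, Assumption 1 gives

$$\int g\,dF_0=\int_0^\infty g(c+y)\,[f_0(c+y)-f_0(c-y)]\,dy\le0.\tag{A.1}$$

In particular, if $w(x)$ is a bounded nonincreasing function of $|x|$, then

$$\int w(x-t')\,dF_0(x)\le\int w(x-t)\,dF_0(x)\qquad\text{whenever }|t|\le t'.\tag{A.2}$$

This is (A.1) with $c=(t+t')/2$ and $g(x)=w(x-t')-w(x-t)$: reflection in $c$ exchanges $t$ and $t'$, and points to the right of $c$ are at least as close to $t'$ as to $t$. For an indicator $w$, (A.2) says that of two intervals of equal length, the one centered nearer to 0 has at least as much $F_0$-mass.

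PROOF OF THEOREM 1. Fix $F\in\mathcal P_{F_0,\varepsilon}$, and write $s=S(F)$, $s_\infty=S(F_\infty)$ and $t_\infty=T(F_\infty)$.

*Step 1: $s\le s_\infty$.* Put

$$a=F_\infty^{-1}(\alpha),\qquad b=F_\infty^{-1}(1-\alpha),\qquad u=F^{-1}(\alpha),\qquad v=u+b-a.$$

By (2.1), $-b\le u\le a$. So the midpoint of $[u,v]$ is at most $(a+b)/2$ in absolute value, and (A.2) gives $F_0[u,v]\ge F_0[a,b]$. Hence

$$F(v)\ge F(u)+(1-\varepsilon)F_0[u,v]\ge\alpha+(1-\varepsilon)F_0[a,b]=1-\alpha.$$

Therefore $F^{-1}(1-\alpha)\le v$, and $ks\le v-u=b-a=ks_\infty$.

*Step 2: $|T(F)|\le t_\infty$.* We have $t_\infty>0$, because $\lambda_{F_\infty}(0)=\varepsilon\psi(\infty)>0$. Since $\psi$ is odd and nondecreasing and $s\le s_\infty$, inequality (A.1) applies with

$$c=t_\infty,\qquad g(x)=\psi\left(\frac{x-t_\infty}{s}\right)-\psi\left(\frac{x-t_\infty}{s_\infty}\right).$$

Using first $\psi\le\psi(\infty)$ and then (A.1),

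$$\begin{aligned}
\lambda_F(t_\infty)&\le(1-\varepsilon)\int\psi\left(\frac{x-t_\infty}{s}\right)dF_0(x)+\varepsilon\psi(\infty)\\
&\le(1-\varepsilon)\int\psi\left(\frac{x-t_\infty}{s_\infty}\right)dF_0(x)+\varepsilon\psi(\infty)=\lambda_{F_\infty}(t_\infty)=0.
\end{aligned}$$

Thus $T(F)\le t_\infty$. The same bound for $F^-$ gives $-T(F)\le t_\infty$, which proves (3.1).

*Approximation.* Let $F_n$ have contamination uniform on $[n,n+1]$. It agrees with $F_\infty$ on $(-\infty,n]$, so $S(F_n)=s_\infty$ for large $n$. For each $t<t_\infty$ it follows that $\lambda_{F_n}(t)\to\lambda_{F_\infty}(t)>0$. Hence $t<T(F_n)\le t_\infty$ for large $n$. □

PROOF OF THEOREM 2. Only Step 1 changes. Let $m$ and $m_\infty$ be the medians of $F$ and $F_\infty$, and put $r=k\tilde S_\alpha(F_\infty)/2$. By (2.1), $|m|\le m_\infty$, so (A.2) gives

$$F[m-r,m+r]\ge(1-\varepsilon)F_0[m-r,m+r]\ge(1-\varepsilon)F_0[m_\infty-r,m_\infty+r]=1-2\alpha.$$

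Hence $\tilde S_\alpha(F)\le\tilde S_\alpha(F_\infty)$. □

PROOF OF THEOREM 3. Step 2 with $s=s_\infty=1$ gives $|T(F)|\le T(F_\infty)$. By (A.2) with $w=-\psi^2$, together with $\psi^2\le\psi^2(\infty)$, the numerator of (4.1) is largest at $F_\infty$.

The derivative $\psi'$ exists outside a Lebesgue null set; extend it to that set as a nonincreasing function of $|x|$. Apply (A.2) with $w=\min(\psi',n)$ and let $n\to\infty$ by monotone convergence. Together with $\psi'\ge0=\psi'(\infty)$, this shows that the denominator is smallest at $F_\infty$. □
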